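# Lapses of Attention, Common Priors and Convention

Claude

*Autonomous unpublished manuscript*

> Nor is the rule concerning the stability of possession the less deriv'd from human conventions, that it arises gradually, and acquires force by a slow progression, and by our repeated experience of the inconveniences of transgressing it.
>
> David Hume, *A Treatise of Human Nature*, p. 490.

## Introduction

Repeated experience does not always produce a convention. Two players who each reply optimally to the other's past frequencies can miscoordinate forever. Vanderschraaf (1994) suggested that lapses of attention might break such deadlocks. In his *variable state conditional Dirichlet deliberation* (VSC deliberation), the players condition on a signal that has no effect on payoffs. They sometimes see it more coarsely than usual, and they count each round as evidence about every event they know to have occurred. He exhibited one run that reaches a convention, but gave no convergence theorem for this process, and I know of none since. This paper asks: *Which patterns of inattention allow deliberators to settle?*

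I consider two players whose observations are drawn independently from round to round, with any two compatible observations sometimes made together. A coarse observation pools the evidence from finer ones, so a deliberator's long-run view of what her opponent sees can differ from the true conditional distribution. Call this view her *pooled belief*. Suppose that the players share a finest partition, that each sometimes sees it, and that no cell of it is always seen exactly by both. Then the following dichotomy holds (Proposition 3.3).

1. If the pooled beliefs derive from a common prior, then in almost every game with identical payoffs, and from all initial weights, play almost surely settles in finite time on one pure strategy for each observation.
2. If they do not, then there is an open set of games with identical payoffs in which, from suitable initial weights, beliefs oscillate forever with probability as close to one as desired.

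In the signal structure of Vanderschraaf's example, with lapses independent of the state, a common prior exists exactly when the two players' lapses are uncorrelated or equally frequent. In other structures, independent and arbitrarily rare lapses can destroy it. They can even produce endless oscillation when the players merely want to name the same one of three options.

Monderer and Shapley (1996a) proved that fictitious play approaches the equilibrium set in games with identical payoffs, and Vanderschraaf extended this to two players' conditioning on a fixed common partition. Those limits may be mixed. Convergence to pure equilibria has been obtained by sampling from a bounded memory (Young 1993), by inertia (Marden, Arslan and Shamma 2009), and in continuous time from almost every initial condition (Swenson, Murray and Kar 2018). Part 1 concerns exact best replies in discrete time, with full memory and no exceptional initial conditions. Its proof uses the idea of Monderer and Sela (1997) that fictitious play follows improvement paths when players switch one at a time. The work lies in showing that unequal information forces this to happen.

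Common priors have been characterized through trade (Morris 1994), iterated expectations (Samet 1998) and cycle equations (Rodrigues-Neto 2009; Hellman and Samet 2012). A common prior is known to give a potential to a Bayesian game with identical payoffs, and pure equilibria can fail to exist without one (van Heumen et al. 1996; Facchini et al. 1997). That literature allows payoffs to depend on types. Part 2 holds for *every* inconsistent law of the kind just described, with signals that do not affect payoffs. The oscillation it produces is a relative of Jordan's (1993) cyclic matching pennies. A cycle condition of the same algebraic form appears in a recent study of best-response dynamics in networks of conflicts (arXiv:2612.39751).

## §1. Variable State Deliberation and Pooled Beliefs

A game $\Gamma$ has two players with finite strategy sets. Write $u_k(a,b)$ for player $k$'s payoff when she plays $a$ and her opponent plays $b$. The game has *identical payoffs* if $u_1(a,b)=u_2(b,a)$.

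**Definition 1.1.** Let $\Omega$ be a finite set of states. Player $k$ has an information partition $\mathcal H_k$ of $\Omega$ and a nonempty set of *attention partitions*, each equal to or coarser than $\mathcal H_k$. The cells of the attention partitions are her *observations*.

An *agent* is a pair $v=(k,F)$, where $F$ is an observation of player $k$. Two agents are *adjacent* if they belong to different players and their events intersect. This defines the *overlap graph*. An *observation law* $\mu$ is a probability distribution on its edges that is positive on every edge. The law is

- *asymmetric* if no event is a cell of every attention partition of both players;
- *separating* if distinct agents of the same player have distinct sets of neighbors. □

If $\mathcal H_1=\mathcal H_2$ and this partition is an attention partition of both players, then the law is separating. Indeed, two distinct observations differ on some cell of it.

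**Definition 1.2** (after Vanderschraaf 1994, Definition 3.2). In each round an edge is drawn independently from $\mu$, and its two agents play. The edge *updates* $v=(k,F)$ if player $k$'s observation in it is a subset of $F$.

Player $k$ has *initial weights* $\gamma_k(b,H)\ge0$ on her opponent's strategies $b$, with positive total for each $H\in\mathcal H_k$. The count $n_v(b)$ is $\sum_{H\subseteq F}\gamma_k(b,H)$ plus the number of past rounds that updated $v$ and in which the opponent played $b$. The agent's *belief* is $n_v$ normalized, and the *score* of strategy $a$ is
$$U_v(a)=\sum_b n_v(b)\,u_k(a,b).$$
The agent's *current strategy* $\sigma_v$, which it uses if drawn, maximizes its score. Deliberation *settles* if the profile $\sigma=(\sigma_v)$ is eventually constant. □

Ties may be broken by any rule that depends on the past history. Independent random tie-breaking is covered by conditioning on the random choices. A finite sequence of edges thus determines the current profile.

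**Definition 1.3.** Let $W(v,w)$ be the probability that a round updates $v$ and has $w$ as the opponent's agent. Thus $W(v,w)>0$ exactly when $v$ and $w$ are adjacent. The *pooled belief* of $v$ is $W(v,\cdot)$ normalized. The law is *consistent* if there are numbers $\lambda_v>0$ with
$$\lambda_vW(v,w)=\lambda_wW(w,v)\quad\text{for all }v,w.$$
In the *agent game*, agent $v$ of player $k$ obtains from strategy $a$ the payoff
$$V_v(a,\sigma)=\sum_wW(v,w)\,u_k(a,\sigma_w).\qquad\square$$

Consistency says that all pooled beliefs are conditionals of one positive distribution on edges, which is the common prior. By Kolmogorov's criterion, it holds if and only if
$$\prod_iW(v_i,v_{i+1})=\prod_iW(v_i,v_{i-1})\tag{1.1}$$
around every cycle of the overlap graph. To see this, define $\lambda$ along a spanning forest and check the cycle closed by each remaining edge.

Note also that $V_v(a,\sigma)$ is the expected increment of $U_v(a)$ when the current profile is $\sigma$.

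**Definition 1.4.** $\Gamma$ is *regular* for $\mu$ if:

(R1) No mixed strategy with support of size $s$ gives equal payoffs to $s+1$ pure strategies of the other player.

(R2) $V_v(a,\sigma)\ne V_v(a',\sigma)$ for all $v$, $\sigma$ and $a\ne a'$. □

For any $\mu$, almost every game with identical payoffs is regular. Condition (R2) fails only on finitely many hyperplanes. Condition (R1) fails only if some $(s+1)\times s$ payoff submatrix, with a column of ones appended, is singular. The case $s=1$ of (R1) says that there are no ties against pure strategies.

**Lemma 1.1.** If $\mu$ is asymmetric, every component of the overlap graph contains an agent adjacent to two agents with disjoint events. In particular, no component is a single edge.

PROOF. Suppose a component has no such agent, and let $F,G$ be the events of any edge in it. Then $F$ meets only one cell of each of the opponent's attention partitions, so $F\subseteq G$. Likewise $G\subseteq F$. Hence every agent in the component has the same event. This event is a cell of every attention partition of both players, contrary to asymmetry. □

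## §2. Deliberation That Settles

An *improvement* in a game is a change of one participant's strategy that strictly raises that participant's payoff. A game is *acyclic* if no nonempty sequence of improvements returns to its starting point. I will show that deliberation settles whenever the law is asymmetric, $\Gamma$ is regular and the agent game is acyclic. Assume asymmetry and regularity in the next three lemmas.

Let $q(h)$ be the conditional probability of settling after history $h$. By Lévy's zero-one law, deliberation settles almost surely if $\inf_hq(h)>0$. Call a sequence of histories $(h_n)$ *doomed* if $q(h_n)\to0$. The aim is to rule out doomed sequences.

The *gap* of a strategy for $v$ is the amount by which its score falls short of $v$'s highest score. By passing to a subsequence, I always arrange that each gap either stays bounded or tends to infinity. The strategies with bounded gaps form the nonempty *live set* $A_v$. A doomed sequence is *decided* if every live set is a singleton. It then determines a profile.

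Appending one edge to a history multiplies $q$ by at most $1/\min_e\mu(e)$. It changes each score difference by at most a constant $C$. Consequently, if $L_n\to\infty$ slowly enough, then for *any* choice of $L_n$ edges appended to $h_n$:

- the new sequence is doomed;
- for large $n$, each agent's current strategy stays in $A_v$ throughout the appended rounds;
- the new live sets are subsets of the old ones.

I call such a new sequence an *extension*. The appended edges may be chosen in light of the current strategies.

**Lemma 2.1.** If there is a doomed sequence, there is a decided one.

PROOF. Take a doomed sequence that minimizes $\sum_v|A_v|$. No extension can shrink a live set. This has the following consequence.

(∗) *If an extension updates $v$ a number of times tending to infinity, and in those rounds the opponent plays only strategies in $B$, then $|B|\ge|A_v|$.*

Indeed, pass to a subsequence along which the opponent's frequencies in those rounds converge. Score differences within $A_v$ are bounded both before and after the extension. So the limiting frequency gives equal payoffs to all members of $A_v$, and (R1) yields (∗).

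Extend by repeating one edge $\{v,w\}$. Then (∗) gives $|A_w|\ge|A_v|$ and $|A_v|\ge|A_w|$. So all live sets in a component have the same size $s$.

Suppose $s\ge2$. By Lemma 1.1, choose $w$ in that component with neighbors $v,v'$ whose events are disjoint. Fix $b\in A_w$. Extend by appending $\{v,w\}$ whenever $w$'s current strategy is $b$, and $\{v',w\}$ otherwise. Since the events are disjoint, $v$ is updated only in rounds of the first kind and $v'$ only in rounds of the second kind.

Along a subsequence, one of these two agents is updated at least $L_n/2$ times. It sees only $b$, or only strategies in $A_w\setminus\{b\}$. Both sets have fewer than $s$ members, contradicting (∗). □

The next lemma shows that two random walks seldom reach zero together.

**Lemma 2.2.** Let $(X_j,Y_j)$ be bounded, independent and identically distributed pairs with negative means. Suppose $Y_1$ is not almost surely a constant multiple of $X_1$, and fix $K$. The probability that $x+\sum_{j\le t}X_j$ and $y+\sum_{j\le t}Y_j$ both lie in $[-K,K]$ at some common time $t$ tends to zero as $x\to\infty$, uniformly in $y$.

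PROOF. Put $c=EY_1/EX_1$, $D_j=Y_j-cX_j$ and $T=x/|EX_1|$. The $D_j$ have mean zero and positive variance.

Almost surely $\sum_{j\le t}X_j=tEX_1+O(t^{3/5})$. So with probability tending to one, the first walk visits $[-K,K]$ only at times within $T^{2/3}$ of $T$. At a common visit,
$$\Big|y-cx+\sum_{j\le t}D_j\Big|\le(1+c)K.$$
By Kolmogorov's inequality, with probability tending to one, $\sum_{j\le t}D_j$ varies by at most $T^{2/5}$ over that window of times. Its value at the start of the window must then lie in a specified interval of length $O(T^{2/5})$. By the central limit theorem this has probability tending to zero, uniformly in the position of the interval. □

**Lemma 2.3.** Given a decided sequence with profile $\sigma$, there is another whose profile results from $\sigma$ by one or two improvements in the agent game.

PROOF. For each $v$ and $a\ne\sigma_v$, call $U_v(\sigma_v)-U_v(a)$ a *lead*. All leads tend to infinity along $(h_n)$. Run the process from $h_n$, and let $\tau_n$ be the first time that some lead is nonpositive.

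Until $\tau_n$ the profile is $\sigma$, so the vector of leads coincides with a random walk. The lead for $(v,a)$ has drift $V_v(\sigma_v,\sigma)-V_v(a,\sigma)$, which is nonzero by (R2). If all drifts were positive, $q(h_n)$ would tend to one. So some drift is negative, and $\tau_n$ is almost surely finite.

At time $\tau_n$ every lead is at least $-C$. By the strong law and Lemma 2.2, we can choose $K_n\to\infty$ so slowly that, for large $n$, the following both hold at $\tau_n$ with probability at least $1/2$:

- every lead with positive drift exceeds $K_n$;
- any two leads that are at most $K_n$ have proportional increments, as functions of the edge drawn.

The expected value of $q$ at time $\tau_n$ is $q(h_n)$. So some history $h'_n$ in this event has $q(h'_n)\le2q(h_n)$. Pass to a subsequence of the doomed sequence $(h'_n)$ along which each lead is bounded or tends to infinity. The live set of $v$ consists of $\sigma_v$ and the strategies with bounded leads. At least one lead is bounded. All bounded leads have negative drifts and proportional increments.

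*Case 1: All bounded leads belong to one agent $v$.* Take a live $a\ne\sigma_v$. Its lead has negative drift, so some edge updates $v$ and has an opposing agent $w$ such that $a$ beats $\sigma_v$ against $\sigma_w$.

Extend by repeating this edge. Agent $w$ plays $\sigma_w$ throughout. So the live set of $v$ shrinks to its unique best member against $\sigma_w$, which is not $\sigma_v$. That member's lead has negative drift, so the change is an improvement. The extension is decided.

*Case 2: Two agents $v\ne v'$ have bounded leads.* By (R1), a lead changes exactly when its agent is updated. Proportionality therefore implies that the same edges update $v$ and $v'$.

Two distinct agents of one player cannot have this property, since each of their events would contain the other. So $v=(1,F)$ and $v'=(2,G)$, say, and no third agent has a bounded lead.

Let $\mathcal C$ consist of player 1's agents with events inside $F$ and player 2's agents with events inside $G$. An edge has its first event inside $F$ if and only if it has its second inside $G$. Hence $\mathcal C$ is closed under adjacency. Each agent in $\mathcal C$ has a neighbor in $\mathcal C$, so $v$ is adjacent to all of player 2's agents in $\mathcal C$, and $v'$ to all of player 1's. Thus $\mathcal C$ is a component.

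On the edges containing $v$, a lead of $v'$ has a constant increment, because the opponent always plays $\sigma_v$. By proportionality, each bounded lead of $v$ also has a constant increment on these edges, and this constant must be negative. So every live $a\ne\sigma_v$ beats $\sigma_v$ against $\sigma_w$ for *every* neighbor $w$ of $v$. The same holds for $v'$.

By Lemma 1.1, $\mathcal C$ contains a third agent $w$. By symmetry, suppose it belongs to player 2. Extend by repeating $\{v,w\}$, which updates both $v$ and $v'$. After boundedly many rounds, $v$ plays a fixed $a\ne\sigma_v$ for the rest of the extension, and its live set shrinks to $\{a\}$. The live set of $v'$ then shrinks to its best member $b$ against $a$. The extension is decided.

The change from $\sigma_v$ to $a$ is an improvement. If $b\ne\sigma_{v'}$, then $b$ beats $\sigma_{v'}$ against $a$, and also against the strategy of every other neighbor of $v'$. So the change to $b$ is a second improvement. □

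**Proposition 2.4.** Let $\mu$ be asymmetric, let $\Gamma$ be regular for $\mu$, and let the agent game be acyclic. Then, for all initial weights and tie-breaking rules, deliberation almost surely settles on a strict Nash equilibrium of the agent game.

PROOF. A doomed sequence would give, by Lemmas 2.1 and 2.3, an infinite sequence of improvements in a finite acyclic game. Hence $\inf q>0$, and deliberation settles almost surely. If it settles on $\sigma$, then $U_v(a)/t\to V_v(a,\sigma)$ by the strong law. So $\sigma$ is an equilibrium of the agent game, and it is strict by (R2). □

Recall that $\Gamma$ is a *potential game* if there is a function $\varphi$ of strategy pairs such that each player's gain from changing her strategy is a fixed positive multiple of the change in $\varphi$ (Monderer and Shapley 1996b). Games with identical payoffs are potential games.

**Proposition 2.5.** If $\mu$ is asymmetric and consistent, the conclusion of Proposition 2.4 holds in every potential game that is regular for $\mu$.

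PROOF. Put $\Phi(\sigma)=\sum\lambda_vW(v,w)\varphi(\sigma_v,\sigma_w)$, summing over edges with $v$ an agent of player 1. By consistency, any agent's gain from a change of strategy is a positive multiple of the change in $\Phi$. So the agent game is acyclic. □

When the pooled beliefs are the true conditional distributions, the limit is a strict correlated equilibrium in Aumann's (1974) sense, with the observations as signals. In particular, suppose each player has one fixed partition and the two partitions share no cell. Then $W=\mu$, so conditional Dirichlet deliberation almost surely settles on a strict correlated equilibrium in every regular two-player potential game.

A limit of this kind may still involve miscoordination in rounds where someone's attention lapses. The next result shows that rare lapses yield equilibrium play in the remaining rounds. It does not assume consistency.

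**Proposition 2.6.** Fix a positive distribution $p$ on $\Omega$ and an acyclic game $\Gamma$ satisfying (R1). Suppose that for each player $k$, each nonempty $F\subseteq\Omega$ and each family $(b_\omega)_{\omega\in F}$ of opposing strategies, the sums
$$\sum_{\omega\in F}p(\omega)\,u_k(a,b_\omega)\tag{2.1}$$
are distinct for distinct $a$. Then there is $\varepsilon>0$ with the following property.

Let $\mu$ be any asymmetric law under which both players observe $\{\omega\}$ with probability at least $(1-\varepsilon)p(\omega)$, for every $\omega$. Then deliberation almost surely settles, and the pair eventually played when both observe $\{\omega\}$ is a strict Nash equilibrium of $\Gamma$.

PROOF. For $v=(k,F)$, the payoff $V_v(a,\sigma)$ is within $O(\varepsilon)$ of (2.1), where $b_\omega$ is the strategy of the opponent's agent for $\{\omega\}$. The error is uniform in $\mu$ and $\sigma$. So for small $\varepsilon$, (R2) holds and every agent ranks its strategies by (2.1).

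An improvement by an agent for $\{\omega\}$ is then an improvement in a copy of $\Gamma$. These agents can therefore improve only finitely often along any sequence of improvements. Between their moves, the other agents have fixed rankings. So the agent game is acyclic, and Proposition 2.4 applies. □

If $\Gamma$ has identical payoffs or is Battle of the Sexes, the resulting assignment of strict equilibria to states is a convention in Vanderschraaf's sense. It is eventually followed whenever both players are attentive.

## §3. Deliberation That Cycles

The counterexamples all contain a ring of agents in which each copies its predecessor, except that one link reverses the sign.

**Lemma 3.1.** Let $\mathcal C$ be a union of components of the overlap graph. Assign to each $v\in\mathcal C$ a set $R_v$ of one or two strategies. Let $v_1,\dots,v_m$, with $m\ge4$, be the agents assigned two, and code their two strategies as $\pm1$. Write $s_i$ for the code of $\sigma_{v_i}$, with $s_0=-s_m$ and $s_{m+1}=-s_1$. Suppose that whenever $\sigma_w\in R_w$ for all $w\in\mathcal C$:

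(i) $V_v(a,\sigma)>V_v(a',\sigma)$ for all $v\in\mathcal C$, $a\in R_v$ and $a'\notin R_v$;

(ii) $V_{v_i}(+1,\sigma)-V_{v_i}(-1,\sigma)=c_i(s_{i-1}+\kappa s_{i+1})$, for constants $c_i>0$ and $0\le\kappa<1$.

Suppose also that:

(iii) there are initial weights under which each $v\in\mathcal C$ strictly prefers every strategy in $R_v$ to every strategy outside it, and each $v_i$ strictly prefers $+1$ to $-1$.

Then $\Gamma$ has a neighborhood with the following property. For each $\delta>0$, if these weights are multiplied by a sufficiently large $N$, then in every game of the neighborhood, with probability at least $1-\delta$, none of the beliefs of $v_1,\dots,v_m$ converges.

PROOF. Consider the score differences $U_v(a)-U_v(a')$ corresponding to (i), together with
$$z_i=\frac{U_{v_i}(+1)-U_{v_i}(-1)}{c_i(1-\kappa)}.$$
By (iii), there is $\beta>0$ such that for large $N$ all these quantities, evaluated in $\Gamma$, start at or above $t_0=\lceil\beta N\rceil$. Number the rounds from $t_0$.

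In a nearby game, each quantity equals its initial value in $\Gamma$, plus the sum of its expected increments in $\Gamma$, plus an error. The error is a martingale with bounded increments plus a term due to the change of payoffs.

Fix a positive $\eta\le1/100$ smaller than every difference in (i). For a small enough neighborhood, independent of $N$, the payoff term is at most $\eta t/2$ in absolute value. By Azuma's inequality and a union bound, for large $N$ all errors are at most $\eta t$ in absolute value for all $t\ge t_0$, with probability at least $1-\delta$. Work on this event.

By induction and (i), every $v\in\mathcal C$ plays in $R_v$ forever. Extend the indices by $z_{i+m}=-z_i$ and $s_{i+m}=-s_i$. Then $z_i>0$ implies $s_i=1$, and for $r\ge t$,
$$\Big|z_i(r)-z_i(t)-\sum_{j=t}^{r-1}d_i(j)\Big|\le\frac r{50},\qquad d_i=\frac{s_{i-1}+\kappa s_{i+1}}{1-\kappa}.$$
Note that $d_i\ge1$ if $s_{i-1}=1$, that $d_i\le-1$ if $s_{i-1}=-1$, and that $d_i\ge-1$ if $s_{i+1}=1$.

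Let $H(i,t)$ be the statement that, at time $t$,
$$z_{i+1},\dots,z_{i+m-2}\ge 0.5\,t,\qquad z_{i+m-1}\ge0.3\,t,\qquad z_{i+m}\ge0.$$
$H(0,t_0)$ holds. I claim that $H(i,t)$ implies $H(i+1,t')$ for some $t'>t$. By shifting indices, take $i=0$. Let $t'$ be the first time after $t$ at which $z_1\le0$.

For finite $r$ with $t\le r\le t'$, induction on $r$ gives
$$z_j(r)\ge z_j(t)+0.98\,r-t\qquad(2\le j\le m).\tag{3.1}$$
Indeed, (3.1) keeps $z_2,\dots,z_{m-1}$ positive, and $z_1$ is positive before $t'$. So $d_2,\dots,d_m\ge1$ before $t'$.

If $t'$ were infinite, (3.1) would make $z_m$ eventually positive. From then on $d_1\le-1$, which would drive $z_1$ below zero. So $t'$ is finite.

Since $s_2=1$ before $t'$,
$$0\ge z_1(t')\ge0.5\,t-(t'-t)-0.02\,t',$$
and hence $t\le0.68\,t'$. Now (3.1) gives $z_m(t')\ge0.3\,t'$. For $2\le j\le m-1$ it gives
$$z_j(t')\ge0.98\,t'-0.7\,t\ge0.504\,t'.$$
Finally, $z_{m+1}(t')=-z_1(t')\ge0$. This proves the claim.

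It follows that each $z_i(t)/t$ is at least $1/2$ infinitely often and at most $-1/2$ infinitely often. The total count of $v_i$ is almost surely asymptotic to a positive multiple of $t$. The ratio of $z_i$ to this count is a fixed linear function of $v_i$'s belief. So that belief does not converge. □

Signals have no effect on payoffs, so a game cannot directly give different incentives to different agents. The following construction first makes each agent announce its own observation. It then builds the ring on those announcements.

**Proposition 3.2.** Let $\mu$ be separating and inconsistent. There is a game with identical payoffs, and a neighborhood of it, such that for every $\delta>0$ some initial weights make beliefs fail to converge with probability at least $1-\delta$ in each game of the neighborhood.

PROOF. Choose a cycle $v_1,\dots,v_m$ violating (1.1), with indices modulo $m$. The graph is bipartite, so $m\ge4$. Orient the cycle so that
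$$\kappa^m=\prod_i\frac{W(v_i,v_{i+1})}{W(v_i,v_{i-1})}$$
defines a number $\kappa\in(0,1)$. By this choice of $\kappa$, there are $g_1,\dots,g_m>0$, with $g_0=g_m$, such that
$$g_iW(v_i,v_{i+1})=\kappa\,g_{i-1}W(v_i,v_{i-1}).\tag{3.2}$$
Scale them so that every $g_i<1/2$.

Let $\mathcal C$ be the component containing the cycle. A player's strategies are the names of her agents in $\mathcal C$, except that each $v_i$ supplies two strategies, $(v_i,+1)$ and $(v_i,-1)$. Let $R_v$ be the set of strategies bearing the name $v$. When the names played are $x$ and $y$, both players receive
$$-\deg x-\deg y-M\cdot\mathbf 1\{x,y\text{ are not adjacent}\}.\tag{3.3}$$
In addition, both receive $g_iss'$ at the pair $(v_i,s),(v_{i+1},s')$ for $1\le i<m$, and $-g_mss'$ at the pair $(v_m,s),(v_1,s')$. Condition (ii) of Lemma 3.1 follows from (3.2), with $c_i=2g_{i-1}W(v_i,v_{i-1})$.

For the initial weights, let each cell $H\in\mathcal H_k$ give weight one to the name of each opposing agent in $\mathcal C$ whose event meets $H$. For $v_2,\dots,v_{m-1}$, put this weight on the sign $+1$. For $v_1$ and $v_m$, split it evenly between the signs. Cells meeting no such event receive arbitrary weights.

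For $v\in\mathcal C$, both the initial belief and the pooled belief give positive probability to exactly the names of $v$'s neighbors. Let $\pi>0$ be a lower bound on all these positive probabilities. Choose $M$ with $M\pi\ge1+\max_v\deg v$.

Under either belief, announcing $x\ne v$ instead of $v$ loses at least one unit of expected payoff in (3.3). If $x$ is not adjacent to some neighbor of $v$, this follows from the choice of $M$. Otherwise separation gives $\deg x\ge\deg v+1$. The additional payments are smaller than $1/2$ in absolute value and cannot reverse this preference. This proves (i) and the first part of (iii).

Every $v_i$ has a ring neighbor among $v_2,\dots,v_{m-1}$, while the expected signs of $v_1$ and $v_m$ are initially zero. So every $v_i$ initially prefers $+1$. This completes (iii), and Lemma 3.1 applies. □

Some choice of initial weights is unavoidable here, since weights concentrated on a strict equilibrium keep play there forever.

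**Proposition 3.3.** For an asymmetric and separating observation law, the following are equivalent:

(a) The pooled beliefs have a common prior.

(b) In almost every two-player game with identical payoffs, of every size, deliberation settles almost surely from all initial weights.

(c) In almost every such game, beliefs converge almost surely from all initial weights.

PROOF. Proposition 2.5 shows that (a) implies (b), since almost every such game is regular. The strong law shows that (b) implies (c). Proposition 3.2 shows that (c) implies (a). □

## §4. Which Lapses Are Consistent?

In this section the state has a positive distribution $p$. Each player draws an attention partition $\Pi_k$ and observes the cell $\Pi_k(\omega)$ containing the state. The pair $(\Pi_1,\Pi_2)$ is independent of the state. Each player sometimes uses the discrete partition, so the law is separating.

**Proposition 4.1.** Suppose $\Pi_1$ and $\Pi_2$ are independent. For $v=(k,F)$ and $\omega\in F$, put $r_v(\omega)=\Pr(\Pi_k(\omega)\subseteq F)$. The law is consistent if and only if there is one positive function $h$ on $\Omega$ such that, for every agent $v=(k,F)$, $r_v$ is proportional to $h$ on $F$.

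PROOF. Let $\alpha_v$ be the probability that $F$ is a cell of $\Pi_k$. For an opposing agent $w$ with event $G$,
$$W(v,w)=\alpha_w\sum_{\omega\in F\cap G}p(\omega)r_v(\omega).$$
Writing $\lambda_v=\alpha_v\nu_v$, consistency becomes
$$\sum_{F\cap G}p\,\nu_vr_v=\sum_{F\cap G}p\,\nu_wr_w.$$
This holds if $\nu_vr_v=h$ on $F$ for every $v$.

Conversely, taking $G=\{\omega\}$ shows that $\nu_vr_v(\omega)$ is the same for all of one player's agents whose events contain $\omega$. Taking $F=\{\omega\}$ as well shows that this value is the same for both players. Call it $h(\omega)$. □

If each player's attention partitions are nested, then each $r_v$ is constant. The law is then consistent and the pooled beliefs are correct. Without nesting, pooling is biased, for the reason familiar from naive conditioning on coarsened data (Grünwald and Halpern 2003).

Three states suffice for inconsistency. Let both players sometimes use $\{12\mid3\}$, and let player 1 also sometimes use $\{1\mid23\}$. On the event $\{1,2\}$, player 2's $r$ is constant and player 1's is not. So the law is inconsistent however rare these lapses are.

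**Proposition 4.2.** Suppose each player uses either the discrete partition or one common coarse partition whose cells each have at least two states. Suppose all four combinations have positive probability. Let $\varepsilon_1,\varepsilon_2$ be the lapse probabilities, and let $c$ be the covariance of the lapse indicators. The law is consistent if and only if $c(\varepsilon_1-\varepsilon_2)=0$.

PROOF. For a coarse cell $F$, the edges containing $(1,F)$ or $(2,F)$ form a spanning tree of its component. Each remaining edge closes a cycle
$$(1,\{\omega\}),\ (2,\{\omega\}),\ (1,F),\ (2,F).$$
After common factors are cancelled, (1.1) on this cycle reads
$$[\varepsilon_1(1-\varepsilon_2)-c]\,\varepsilon_2(1-\varepsilon_1)=[\varepsilon_2(1-\varepsilon_1)-c]\,\varepsilon_1(1-\varepsilon_2).$$
This reduces to $c(\varepsilon_1-\varepsilon_2)=0$. □

Vanderschraaf's example has this form: two coins are tossed, and either player may miss the second. His Battle of the Sexes is a potential game with payoffs $0$, $1$ and $\sqrt2$. It is therefore regular whenever the probabilities are rational. With independent lapses of any rational probabilities in $(0,1)$, Proposition 2.5 shows that his deliberators settle almost surely from all initial weights.

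If their lapses are instead correlated and unequally frequent, Proposition 3.2 gives a $5\times5$ game with identical payoffs in which they can cycle. That cycle includes agents who have seen both coins.

Finally, cycling does not require an elaborate game.

**Proposition 4.3.** Let each player choose one of three colors, both receiving $1$ if they match and $0$ otherwise. For every $\varepsilon\in(0,1/2)$ there is an observation law on twelve states, with independent attention partitions that are each discrete with probability $1-2\varepsilon$, such that from suitable initial weights beliefs fail to converge with probability arbitrarily close to one.

PROOF. The states are $e_i,x_i,y_i$ for $i$ modulo $4$. Put $F_i=\{e_i,e_{i+1},x_i,y_i\}$. Each player has two coarse partitions, each used with probability $\varepsilon$. Their nonsingleton cells are as follows.

| | First partition | Second partition |
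|---|---|---|
| Player 1 | $F_1,\ F_3$ | $\{e_2,e_4\}$ |
| Player 2 | $F_2,\ F_4$ | $\{e_1,e_3\}$ |

Let $v_i$ be the agent with event $F_i$. For $i=1,2,3,4$, let its strategies $(+1,-1)$ be the color pairs $(0,1)$, $(0,2)$, $(1,2)$ and $(1,0)$, respectively. Give each $e_i$ color $0$. Give $x_i$ and $y_i$ the first and second colors of $v_i$. Every other agent has an event of a single color, and $R_v$ consists of that color.

Before normalization, set
$$p(e_1)=1,\qquad p(e_2)=p(e_3)=p(e_4)=2,\qquad p(y_i)=10.$$
The value $p(x_i)\in[6,14]$ is chosen below.

Suppose all agents play in their sets $R_v$. A single-colored agent's pooled belief gives its own color probability at least $1-\varepsilon>1/2$. Agent $v_i$ gives unnormalized weight at least $6$ to each of its two colors and at most $4$ to the third. So (i) of Lemma 3.1 holds.

On $F_i$ we have $r_{v_i}=1$, except that $r_{v_i}(e_{i+1})=1-\varepsilon$. At $e_i$ the opponent is $v_{i-1}$ with probability $\varepsilon$, and at $e_{i+1}$ she is $v_{i+1}$ with probability $\varepsilon$. Otherwise she plays the color of the state.

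Against a ring neighbor with sign $s$, the advantage of $+1$ over $-1$ is a constant plus $s/2$ on the links at $e_2,e_3,e_4$. On the link at $e_1$ it is $-s$. Hence, up to normalization,
$$V_{v_i}(+1,\sigma)-V_{v_i}(-1,\sigma)=p(x_i)-10+b_i+\varepsilon\big(s_{i-1}+(1-\varepsilon)s_{i+1}\big),$$
where $b_i$ is a constant with $|b_i|\le4$. Setting $p(x_i)=10-b_i$ gives (ii) with $\kappa=1-\varepsilon$.

For (iii), let each state put initial weight only on its own color: weight $1$ for $e_i$, weight $6$ for $x_i$ and weight $3$ for $y_i$. Then $v_i$ gives at least $6$ to its first color, between $3$ and $5$ to its second, and at most $2$ to the third. Lemma 3.1 applies. □

In this last example the oscillation is confined to rounds in which someone's attention lapses. More generally, all the results above concern two players. I do not know whether Proposition 3.3 extends to more players, or whether separation can be dropped from Proposition 3.2.
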